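# Turning the Robustness Knob Without Jumps: Principles and Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**— Variable robustness control treats the violation probability as a knob that trades guarantees for performance. Neighboring positions of this knob may call for distant designs, and nothing certifies the designs in between. We ask what it takes to make the design a continuous function of the knob position. For costs convex in $d$ design variables, the worst-case price of continuity is a factor 2 in violation probability. Our main result is that the price specific to a given problem can be approached from data, whatever the distribution. If scenario programs have unique solutions, then $O\big((d\ln(2/\gamma)+\ln(1/\beta))/(\varepsilon\gamma^2)\big)$ scenarios suffice, with confidence $1-\beta$, to match every continuous knob within a factor $1+\gamma$ on violation budgets of at least $\varepsilon$. For $d\ge4$ and small $\varepsilon,\gamma,\beta$, this order is optimal, logarithm included. It is linear in $d$, although the knob may need exponentially many affine pieces. The running time of our algorithm is exponential in $d$.

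**Index Terms**— variable robustness, scenario approach, chance constraints, continuous retuning, sample complexity.

## I. INTRODUCTION

A robust design can often be improved considerably by accepting a small probability that its performance is missed. Campi and Garatti [1] turn this observation into a method, variable robustness control (VRC). They sample scenarios, discard more and more of them, and return a list of designs, each with a performance level and a certified violation probability. They describe this probability as a "knob" in the hands of the user.

A real knob is turned continuously. If it drives the gains of a controller, the gains pass through intermediate values, and the user may stop at any of them. The optimal design, on the other hand, can jump, because chance-constrained problems are not convex. How safe can a continuous knob be, and how many scenarios does it take to build one?

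The unknown is now a whole curve of designs, so the problem is infinite-dimensional as well as non-convex. For convex costs we obtain three answers.

1. A specification that can be met strictly at each position can be met continuously with twice the violation budget. No smaller factor works in general (Theorem 1).
2. If scenario programs have unique solutions, every continuous knob can be matched within a factor $1+\gamma$ by a polygonal knob whose corners are obtained by discarding scenarios. The sample size depends only on $d$, $\gamma$, the smallest budget and the confidence (Theorem 2).
3. For $d\ge4$ and small $\varepsilon,\gamma,\beta$, no sample-based procedure improves the order of this sample size (Theorem 3).

PART I formulates the problem and relates it to earlier work. PART II presents the algorithm and the main results. An example follows, and the longer proofs are in the Appendix.

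## II. PART I – CONTINUOUS KNOBS: PRINCIPLES

### A. Specifications and knobs

As in [1], $\theta\in\mathbb R^d$ is the design, $\delta\in\Delta$ is the uncertainty, distributed according to $\Pr$, and $\ell(\theta,\delta)\in\mathbb R$ is the cost.

*Assumption 1:* The cost is convex in $\theta$ and measurable in $\delta$.

For a performance level $\lambda$, write
$$S(\theta,\lambda)=\{\delta:\ell(\theta,\delta)\ge\lambda\},\qquad V(\theta,\lambda)=\Pr\{S(\theta,\lambda)\}.$$
We count a tie as a violation, which makes $V$ upper semicontinuous. This agrees with the definition in [1] when the cost has no atoms. In general, the two differ by an arbitrarily small shift of $\lambda$.

*Definition 1:* A *specification* is a pair of continuous functions $\lambda:[0,1]\to\mathbb R$ and $b:[0,1]\to(0,\infty)$. A *knob* is a continuous map $\theta:[0,1]\to\mathbb R^d$. It *meets* $(\lambda,b)$ if
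$$V(\theta(t),\lambda(t))\le b(t)\qquad\text{for all }t\in[0,1].$$
The specification is *monotone* if $\lambda$ is non-increasing and $b$ is non-decreasing.

A monotone specification is a performance-violation plot printed on the dial. The guarantee refers to each position held fixed. Transients caused by turning the knob quickly are not modeled.

### B. The price of continuity

**Theorem 1:** Let Assumption 1 hold. If for every $t$ there is a design $\theta$ with $V(\theta,\lambda(t))<b(t)$, then a piecewise affine knob meets $(\lambda,2b)$. The constant 2 cannot be lowered, even for $d=1$, affine costs and monotone specifications.

*Proof:* A design that satisfies the strict inequality at $t$ satisfies it near $t$. By compactness, there are a grid $0=t_0<\dots<t_L=1$ and designs $\theta_i$ such that $\theta_i$ satisfies it on the grid intervals adjacent to $t_i$. Interpolate linearly. By convexity, an instance $\delta$ violated between $\theta_{i-1}$ and $\theta_i$ is violated at one of them, so the violation probability is below $2b(t)$. Sharpness is shown in Section IV. ∎

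This interpolation argument is familiar. Grammatico et al. [6] use it to certify convex hulls of scenario solutions, and its discrete version gives the factor 2 for set cover reconfiguration [10].

In a particular problem, a roundabout route may cost far less than a factor 2. The real task is to find such a route.

### C. Discussion

Sampling-and-discarding theory certifies individual designs [1], [2], [3], and optimal discarding approaches the best individual design [2]. Later work removes the binomial factor from the certificate for structured removal schemes [4], [5]. These results do not compare a computed curve with the best continuous curve. Two standard ways of extending them run into difficulties.

*(i) Parametrizing the knob.* One can fix a family of basis functions, as is done for decision rules in [7]. The usual sample bounds then grow with the number of coefficients. Theorem 3 shows that a nearly optimal polygonal knob may need exponentially many pieces.

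*(ii) Estimating $V$ uniformly.* This requires additional structure, such as finite Vapnik-Chervonenkis dimension [8] or Lipschitz bounds and a margin [9]. Convexity is not enough. Take a convex polygon with very many vertices, let $\delta$ delete each vertex independently with probability $\varepsilon/2$, and let the cost be the distance to the hull of the survivors (or 1 if there are none). For small $\lambda>0$, we have $V\le\varepsilon$ along the whole boundary. Yet, for given $N$ and enough vertices, some vertex is likely to violate all $N$ scenarios.

A safe knob may therefore look very unsafe on the sample. We shall prove that the sample always supplies another knob that is almost as safe and also looks safe.

## III. PART II – CONTINUOUS KNOBS: ALGORITHMS

We add the second assumption of [1].

*Assumption 2:* Every problem $\min_\theta\max_{\delta\in F}\ell(\theta,\delta)$, with $F\subset\Delta$ finite and non-empty, has exactly one solution.

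### A. The Knob Algorithm

Let $\delta^{(1)},\dots,\delta^{(N)}$ be independent scenarios. For $G\subset\{1,\dots,N\}$, let $y_G=(\theta_G,\ell_G)$ consist of the solution and the value of
$$\min_\theta\max_{r\in G}\ell(\theta,\delta^{(r)}),$$
with $y_\emptyset=(0,-\infty)$. We call these pairs *nodes*. They include every possible output of VRC. All of them are obtained with $|G|\le d+1$ (Lemma 1). For a node $y=(\theta_y,\ell_y)$, put
$$T(y)=\{\delta:\ell(\theta_y,\delta)>\ell_y\}.$$

The algorithm uses the nodes as a roadmap, in the manner of randomized motion planning [12].

**Knob Algorithm**

INPUT: $\varepsilon,\gamma\in(0,1]$, $\beta\in(0,1)$, and a specification $(\lambda,b)$ with $b\ge\varepsilon$.

1. Sample $N$ scenarios, where
$$N\ge\frac{4\cdot10^5}{\varepsilon\gamma^2}\,\Lambda,\qquad \Lambda:=4(d+2)\ln\frac{1300}{\gamma}+\ln\frac4\beta.\tag{1}$$
2. Compute the nodes. For each pair $y,y'$, possibly equal, let $k(y,y')$ be the number of scenarios in $T(y)\cup T(y')$.
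3. Call the pair *usable at* $t$ if
$$\max(\ell_y,\ell_{y'})<\lambda(t)\quad\text{and}\quad k(y,y')/N<(1+0.9\gamma)\,b(t).$$
4. Search for $0=t_0<\dots<t_L=1$ and nodes $y_0,\dots,y_L$ such that each pair $y_{i-1},y_i$ is usable throughout $[t_{i-1},t_i]$. IF they exist, RETURN the linear interpolation of $\theta(t_i)=\theta_{y_i}$. ELSE RETURN "not achievable".

**Theorem 2:** Let Assumptions 1 and 2 hold. With probability at least $1-\beta$, the following statements hold simultaneously for all specifications with $b\ge\varepsilon$.

(a) Any knob returned by the algorithm meets $(\lambda,(1+\gamma)b)$.

(b) If some knob meets $(\lambda,b)$, the algorithm returns a knob.

The user may thus choose the specification after seeing the data. For example, bisection finds, within a factor $1+\gamma$, the infimum of the $\kappa\ge1$ for which $(\lambda,\kappa b)$ can be met continuously.

The key to (b) is that every design, however it is chosen, is almost dominated by a node.

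**Proposition 1:** Under Assumptions 1 and 2 and (1), the following hold together with probability at least $1-\beta$.

(i) For all nodes $y,y'$, the numbers $p=\Pr\{T(y)\cup T(y')\}$ and $\hat p=k(y,y')/N$ satisfy
$$|p-\hat p|\le\frac\gamma{40}\big(\min(p,\hat p)+\varepsilon\big).$$

(ii) For every $(\theta,\lambda)\in\mathbb R^{d+1}$, there is a node $y$ with $\ell_y<\lambda$ and
$$\Pr\{T(y)\setminus S(\theta,\lambda)\}\le\frac\gamma5\big(V(\theta,\lambda)+\varepsilon\big).$$

For a design fixed in advance, (ii) is easy: discard the scenarios that it violates. This is the idea behind the non-uniform covers of [13]. As the polygon above shows, that recipe cannot serve all designs at once. We instead apply it to a much larger fictitious sample, and then halve the sample repeatedly, solving again after each halving.

### B. Further comments on $N$ and on the length of the knob

*Length.* Theorem 2 has a consequence that involves no sampling.

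**Corollary 1:** Let Assumptions 1 and 2 hold, and let $\gamma\in(0,1]$. If some knob meets a monotone specification $(\lambda,b)$ with $\varepsilon\le b\le\bar b$, then $(\lambda,(1+\gamma)b)$ is met by a knob with at most $\big(C\bar b/(\varepsilon\gamma^3)\big)^{d+1}$ affine pieces. Here $C$ is an absolute constant.

*Sample size.* The order of (1) is the one that formula (9) of [1] requires to certify its own list of designs with relative accuracy $\gamma$ at violation level $\varepsilon$. There, the term $d\ln(1/\gamma)$ comes from the factor $\binom{d+k}{k}$. For continuous knobs, no procedure can avoid this term.

**Theorem 3:** There are absolute constants $c,\gamma_0>0$ with the following property. Let $d\ge4$, $0<\gamma\le\gamma_0$ and $0<\varepsilon\le1/3$. There exist a cost satisfying Assumptions 1 and 2, a monotone specification with $\varepsilon\le b\le3\varepsilon$, and a finite family of distributions, under each of which some knob meets the specification, such that:

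(a) Let $\beta\le1/4$. Suppose a procedure knows the cost, the specification and the family, and observes $N$ scenarios. If, under each distribution, it returns a knob meeting $(\lambda,(1+\gamma)b)$ with probability at least $1-\beta$, then
$$N\ge c\,\frac{d\ln(1/\gamma)+\ln(1/\beta)}{\varepsilon\gamma^2}.$$

(b) Under each distribution, every piecewise affine knob meeting $(\lambda,(1+\gamma)b)$ has at least $\gamma^{-cd}$ pieces.

In this range of parameters, the worst-case number of pieces for monotone specifications with $\varepsilon\le b\le3\varepsilon$ is therefore $\gamma^{-\Theta(d)}$.

*Computation.* Step 2 solves at most $(N+1)^{d+1}$ small convex programs. For a monotone specification, each pair is usable on an interval, so step 4 is a reachability problem in a finite layered graph. The procedure is polynomial in $N$ for fixed $d$. We do not expect a version polynomial in $d$, since improving on the factor 2 is PSPACE-hard in the related set cover problem [11]. The constants in (1) are not optimized and are too large for direct practical use.

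## IV. AN EXAMPLE

This example completes the proof of Theorem 1. Let $d=1$ and $0<\mu\le1/3$. With probability $\mu$ the cost is $1+\theta$. Otherwise it is $u-\theta$, with $u$ uniform on $[0,1]$.

Take $\lambda=1-s$ and $g=2(1-\mu)s$. As the knob is turned, let $s$ increase so that $g$ runs from $\mu/2$ to $2\mu$. Then
$$V(\theta,1-s)=\mu\,\mathbf 1\{\theta\ge-s\}+(1-\mu)\min\{1,(s-\theta)_+\}.$$
The infimum over $\theta<-s$ is $g$, and the minimum over $\theta\ge-s$ is $\mu$. The optimal plot is therefore $\min(g,\mu)$, and the best design changes branch at $g=\mu$.

Given $\kappa<2$, choose $\zeta>0$ with $\kappa(1+\zeta)<2$, and set $b=(1+\zeta)\min(g,\mu)$. This specification satisfies the hypothesis of Theorem 1. A knob meeting $(\lambda,\kappa b)$ must start with $\theta<-s$ and end with $\theta\ge-s$. At some position it has $\theta=-s$, and there
$$V=\mu+g\ge2\min(g,\mu)>\kappa b.$$
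Hence no such knob exists.

## APPENDIX

### A. Proof of Proposition 1

The first lemma is a standard count, of the type found in [15], [16]. We include a proof that needs no non-degeneracy.

*Lemma 1:* Every node equals $y_B$ for some $B$ with $|B|\le d+1$. In any sample, at most $\binom{k+d+1}{d+1}$ distinct nodes $y$ have $k$ or fewer scenarios in $T(y)$.

*Proof:* For non-empty $G$, the convex sets $\{\theta:\ell(\theta,\delta^{(r)})<\ell_G\}$, $r\in G$, have no common point. By Helly's theorem, the same holds for some $B\subset G$ with $|B|\le d+1$. Then $\ell_B=\ell_G$, and uniqueness gives $y_B=y_G$.

List the nodes to be counted in order of non-increasing value. Let $B_i$ be such a set for the $i$-th node, and let $R_i$ index the scenarios in its set $T$. Then $B_i\cap R_i=\emptyset$. If $i<j$ and $B_i\cap R_j=\emptyset$, the $j$-th design has cost at most $\ell_j\le\ell_i$ on $B_i$. By uniqueness the two nodes coincide, a contradiction.

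The skew two-families theorem [14] states that a list of pairs with $|B_i|\le r$, $|R_i|\le k$, $B_i\cap R_i=\emptyset$, and $B_i\cap R_j\ne\emptyset$ for $i<j$, has length at most $\binom{k+r}{r}$. Apply it with $r=d+1$. ∎

Extend the sample to an infinite independent sequence. Put $n_s=2^sN$, and let $P_s$ be the empirical distribution of the first $n_s$ scenarios. Define
$$Q_s=P_s+\varepsilon,\qquad Q=\Pr+\varepsilon,\qquad a_s=\frac{\gamma}{200}\Big(\frac34\Big)^s.$$
Let $\mathcal U_s$ be the family of sets $T(y)\cup T(y')$, where $y,y'$ are nodes of the first $n_{s+1}$ scenarios. These families increase with $s$.

*Step 1: one halving.* We use the symmetrization argument of [17]. Fix the first $2n_s$ scenarios and permute them at random. This does not change $\mathcal U_s$.

Let $U\in\mathcal U_s$ contain $k$ of these scenarios, and put $p=k/(2n_s)$. Bernstein's inequality holds for sampling without replacement by [18, Theorem 4]. Thus $|P_s(U)-p|\ge v$ has probability at most $2\exp\big(-n_sv^2/(2p+2v/3)\big)$. Taking $v=a_s(p+\varepsilon)/2$, we find that
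$$|\ln Q_s(U)-\ln Q_{s+1}(U)|\le a_s\tag{2}$$
fails with probability at most $2\exp(-a_s^2k/20-a_s^2n_s\varepsilon/10)$.

By Lemma 1, at most $\binom{k+d+1}{d+1}^2$ sets $U$ contain exactly $k$ scenarios. Moreover,
$$\sum_{k\ge0}\binom{k+d+1}{d+1}^2e^{-a_s^2k/20}\le\Bigg(\sum_{k\ge0}\binom{k+d+1}{d+1}e^{-a_s^2k/40}\Bigg)^2=\big(1-e^{-a_s^2/40}\big)^{-2(d+2)},$$
which is at most $(41/a_s^2)^{2(d+2)}$. By (1),
$$a_s^2n_s\varepsilon/10\ge\Lambda(9/8)^s\ge\Lambda(1+s/8).$$
So (2) fails for some $U\in\mathcal U_s$ with probability at most
$$\frac\beta2\exp\Big(-s\Big[\frac\Lambda8-2(d+2)\ln\frac{16}9\Big]\Big)\le\beta\,2^{-s-1}.$$

*Step 2: passage to the true distribution.* Each $U$ depends on finitely many scenarios, and there are countably many choices of their indices. Almost surely, therefore, $P_s(U)\to\Pr(U)$ for all of them. Summing (2) shows that, with probability at least $1-\beta$,
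$$|\ln Q_s(U)-\ln Q(U)|\le4a_s\qquad\text{for all }s\ge0,\ U\in\mathcal U_s.\tag{3}$$
Since $e^{4a_0}-1\le\gamma/40$, this gives (i).

*Step 3: a very large sample.* Fix rational $(\theta',\lambda')$ and rational $\zeta\in(0,1)$, and write $S'=S(\theta',\lambda')$. Consider the event that, for some node $y$ of the first $n$ scenarios, $T(y)\setminus S'$ has probability above $\zeta$ but contains none of these scenarios. A union bound over the sets $B$ of Lemma 1 bounds its probability by $(n+1)^{d+1}(1-\zeta)^{n-d-1}$.

This bound is summable. Almost surely, for every rational choice, the event occurs for only finitely many $n$. From now on, assume this and (3).

Take any $(\theta,\lambda)$, and write $S=S(\theta,\lambda)$. Every $\delta\notin S$ stays outside $S(\theta',\lambda')$ when $(\theta',\lambda')$ is close enough to $(\theta,\lambda)$. By dominated convergence, we can choose a rational pair with $\lambda'<\lambda$ and $\Pr(S'\setminus S)\le\zeta$.

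For large $m$, let $y_m$ be the node obtained by keeping those of the first $n_m$ scenarios that lie outside $S'$. Then $\ell_{y_m}<\lambda$, and $T(y_m)\setminus S'$ contains none of the first $n_m$ scenarios. Consequently,
$$\Pr\{T(y_m)\setminus S\}\le2\zeta.$$

*Step 4: descent.* For $s=m-1,\dots,0$, obtain $y_s$ by keeping those of the first $n_s$ scenarios that lie outside $T(y_{s+1})$. Write $T_s=T(y_s)$. Then
$$\ell_{y_s}\le\ell_{y_{s+1}},\qquad P_s(T_s\cup T_{s+1})=P_s(T_{s+1}).$$
Both sets in the last equality belong to $\mathcal U_s$. Applying (3) to each gives
$$\Pr(T_s\setminus T_{s+1})\le(e^{8a_s}-1)\,Q(T_{s+1}).$$
Hence the sets $H_s=S\cup T_s\cup\dots\cup T_m$ satisfy $Q(H_s)\le e^{8a_s}Q(H_{s+1})$. Since $\sum_{s\ge0}8a_s=0.16\gamma$,
$$\Pr(T_0\setminus S)\le Q(H_0)-Q(S)\le e^{0.16\gamma}\big(Q(S)+2\zeta\big)-Q(S).$$
As $e^{0.16\gamma}-1<\gamma/5$, a small enough $\zeta$ gives (ii) with $y=y_0$.

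Statements (i) and (ii) involve only the first $N$ scenarios, so the fictitious ones can now be forgotten. ∎

### B. Proofs of Theorem 2 and Corollary 1

Assume that the conclusions of Proposition 1 hold.

*Part (a).* Let $t\in[t_{i-1},t_i]$ and $U=T(y_{i-1})\cup T(y_i)$. By convexity, every $\delta\notin U$ satisfies
$$\ell(\theta(t),\delta)\le\max(\ell_{y_{i-1}},\ell_{y_i})<\lambda(t).$$
Using (i) and $\varepsilon\le b(t)$,
$$V(\theta(t),\lambda(t))\le\Pr(U)\le\Big(1+0.9\gamma+\frac{2.9\gamma}{40}\Big)b(t)\le(1+\gamma)b(t).$$

*Part (b).* Let $\theta(\cdot)$ meet $(\lambda,b)$, and fix $\zeta>0$. Put
$$t_i=i/L,\qquad \lambda_i=\min_{|t-t_i|\le1/L}\lambda(t),\qquad S_i=S(\theta(t_i),\lambda_i).$$
For large $L$,
$$\Pr(S_{i-1}\cup S_i)\le b(t)+\zeta\qquad\text{for all }i\text{ and }t\in[t_{i-1},t_i].\tag{4}$$
Otherwise, along a sequence $L\to\infty$, offending positions would converge to some $t^*$. Every $\delta\notin S(\theta(t^*),\lambda(t^*))$ would eventually lie outside the corresponding unions. By Fatou's lemma, the upper limit of their probabilities would be at most $b(t^*)$, contradicting the continuity of $b$.

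Let $y_i$ be the node that (ii) assigns to $(\theta(t_i),\lambda_i)$. On $[t_{i-1},t_i]$, both $\ell_{y_{i-1}}$ and $\ell_{y_i}$ are below $\lambda(t)$. By (4) and (ii),
$$\Pr\{T(y_{i-1})\cup T(y_i)\}\le(1+0.8\gamma)b(t)+2\zeta.$$
By (i), $k(y_{i-1},y_i)/N\le(1+0.87\gamma)b(t)+3\zeta$. For $\zeta<\gamma\varepsilon/100$, the pair is usable throughout the interval. Thus step 4 succeeds. ∎

*Corollary 1.* Take $\beta=1/2$, the smallest $N$ allowed by (1), and a sample for which the conclusions of Theorem 2 hold.

If $y,y'$ is usable at $t$, so are $y,y$ and $y',y'$. For a monotone specification, the positions at which $y,y$ is usable form an interval. A knob that visits $y$ twice can therefore rest at $y$ between the visits. After such shortcuts, the number of pieces is at most twice the number of nodes used.

Each node used has at most $2N\bar b$ scenarios in its set $T$. By Lemma 1, there are at most $\big(e(1+2N\bar b/(d+1))\big)^{d+1}$ such nodes. Finally, $N/(d+1)=O(1/(\varepsilon\gamma^3))$. ∎

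### C. Proof of Theorem 3

We build a long corridor with two gates at each stage. One gate is slightly safer than the other, and a successful knob must choose it every time.

*Step 1: the corridor.* Put $m=\lfloor d/4\rfloor$ and $q=\lfloor1/(40\gamma)\rfloor$. Use $q$ distinct points of the unit circle as *letters*.

At most $2^mq^{7m/8}$ words of length $m$ agree with a given word in more than $m/8$ positions. A greedy choice therefore gives words $c_0,\dots,c_M$ that pairwise differ in at least $7m/8$ positions, with $M+1\ge q^{m/8}2^{-m}$. If $\gamma_0$ is small enough,
$$M\ge16\,q^{m/16}.\tag{5}$$

Let $K\subset\mathbb R^{4m}\subset\mathbb R^d$ be the convex hull of the points $(c_i,c_j)$ with $|i-j|\le1$. They lie on a sphere, so all are vertices. Write $J_j=(c_j,c_j)$. For $1\le j\le M$, call $(c_{j-1},c_j)$ and $(c_j,c_{j-1})$ the *gates* of stage $j$.

Let $X_j$ be the set of points of $K$ whose first or second half equals $c_j$, and let $X=\bigcup_jX_j$. Each $X_j$ is the union of two faces of $K$, which are segments or triangles. Distinct such faces meet only in vertices. The sets $X_{<j}=\bigcup_{i<j}X_i$ and $X_{\ge j}=\bigcup_{i\ge j}X_i$ meet exactly in the two gates of stage $j$.

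For $\theta\in K$, let $\operatorname{mix}(\theta)$ count those of its $2m$ planar components that are not letters. Then
$$\operatorname{mix}\le m\ \text{ on }X,\qquad \operatorname{mix}\ge\tfrac78m\ \text{ off the vertices},\qquad \operatorname{mix}\ge\tfrac74m\ \text{ on }K\setminus X.\tag{6}$$
Indeed, a component of a convex combination is a letter only if all participating vertices agree there. Also, vertices that pairwise agree in one half all agree in the same half. A point outside $X$ must therefore involve two vertices that differ in both halves.

*Step 2: the distributions.* Put $w=\varepsilon/(2q)$, $\tau=1/(4q)$ and $h=16q$. The unknown parameter $\omega=(\omega_1,\dots,\omega_M)$ selects one *good* gate at each stage. The other gate is *bad*.

Each instance $\delta$ has a safe polytope $C_\delta\subset K$, possibly empty. There are four types.

- *Start*, with probability $\varepsilon$. Here $C_\delta=\{J_0\}$.
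- *Fences*, with total probability $\varepsilon$. Choose a component $\nu$ and a letter $a$ uniformly, and set $C_\delta=\{\theta\in K:\theta_\nu=a\}$.
- *Noise*, with total probability $\varepsilon$. Make the following choices independently. Mark all the $J_j$ or none, by a fair coin. At each stage mark one gate, the good one with probability $1/2-\tau$. Choose $u$ uniformly from $\{(i-\frac12)/h:1\le i\le h\}$. Let $\varphi:X\to[0,1]$ interpolate the indicator of the marked vertices affinely on each face. Set $C_\delta=\operatorname{conv}\{x\in X:\varphi(x)\le u\}$.
- *Neutral*, with the remaining probability. Here $C_\delta=K$.

The set $\Delta$ is finite and does not depend on $\omega$. Let $R_\omega(\theta)=\Pr_\omega\{\theta\notin C_\delta\}$.

For $\theta\in K$, the fences contribute $(1-1/q)\varepsilon+w\operatorname{mix}(\theta)/m$ to $R_\omega$.

For a noise instance, $C_\delta\cap X=\{\varphi\le u\}$. This is because $\operatorname{conv}(\Sigma)\cap F=\operatorname{conv}(\Sigma\cap F)$ for every face $F$ of $K$ and every $\Sigma\subset K$. On $X$, the noise thus contributes $\varepsilon$ times the interpolated marking probability, up to an error of $\varepsilon/(2h)=w/16$. There is no error at the vertices. Note that $\tau\varepsilon=w/2$.

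*Step 3: the corridor cannot be left.* Define
$$B=(5/2-1/q)\varepsilon,\qquad b_1=B+\tfrac{17}{16}w.$$
On the polygonal path $J_0,\omega_1,J_1,\dots,\omega_M,J_M$, we have $R_\omega\le b_1$. Since $b_1<5\varepsilon/2$ and $\gamma\le1/(40q)$,
$$(1+\gamma)b_1<B+\tfrac{19}{16}w<1.$$

The set $\{R_\omega\le(1+\gamma)b_1\}$ is a finite union of polytopes in $K$. Let $Y_\omega$ be its component containing $J_0$. It contains $J_M$ as well.

The safe sets are closed and finite in number. Hence every instance violated at a point is violated at all sufficiently close points. With (6), this has two consequences.

- Points of $K\setminus X$ close enough to a point of $X$ have $R_\omega\ge B+(\frac74-\frac12-\frac1{16})w=B+\frac{19}{16}w$.
- Non-vertex points of $K$ close enough to a bad gate have $R_\omega\ge B+(\frac78+\frac12)w$.

Both values exceed $(1+\gamma)b_1$. Therefore $Y_\omega\subset X$, and $Y_\omega$ contains no bad gate.

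We also have $R_\omega(J_0)\le3\varepsilon/2$, while $R_\omega\ge(2-1/q)\varepsilon$ elsewhere. So
$$\{R_\omega\le(1+\gamma)\,3\varepsilon/2\}=\{J_0\}.\tag{7}$$

*Step 4: the cost and the specification.* Choose $r>0$ so that, for every $\omega$, all bad gates are farther than $2r$ from $Y_\omega$. Require also that the midpoint of any two vertices differing in both halves be farther than $2r$ from $X$, which is possible by (6).

By compactness, we can then choose $\rho\in(0,r)$ with two properties, for all $\omega$ and $j$:

- Distinct components of $\{R_\omega\le(1+\gamma)b_1\}$ are more than $2\rho$ apart.
- Every point within $\rho$ of both $Y_\omega\cap X_{<j}$ and $Y_\omega\cap X_{\ge j}$ is within $r$ of $\omega_j$.

Let $f_\delta(\theta)=\operatorname{dist}(\theta,C_\delta)$, with $f_\delta\equiv1$ if $C_\delta$ is empty. For $x<1$ and $\lambda_0<1$, the sets
$$\{\theta:\Pr\nolimits_\omega\{f_\delta(\theta)>\lambda_0\}\le x\}$$
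are compact, and they decrease to $\{R_\omega\le x\}$ as $\lambda_0\downarrow0$. Fix $\lambda_0>0$ so small that they lie within $\rho$ of their limits, for all $\omega$ and for both $x=(1+\gamma)b_1$ and $x=(1+\gamma)3\varepsilon/2$.

Choose $\eta>0$ with $\eta\max(\rho,\operatorname{diam}K)^2<\lambda_0$, and define
$$\ell(\theta,\delta)=f_\delta(\theta)+\eta\|\theta-J_M\|^2.$$
This cost is strongly convex, so Assumptions 1 and 2 hold.

The specification has three phases. First, $\lambda=\lambda_0$ while $b$ rises from $3\varepsilon/2$ to $b_1$. Next, both stay constant. Finally, $b=b_1$ while $\lambda$ falls to $\eta\rho^2$. It is met by the knob that rests at $J_0$, follows the path of Step 3, and rests at $J_M$.

*Step 5: a successful knob reveals $\omega$.* Let a knob meet $(\lambda,(1+\gamma)b)$ under $\Pr_\omega$. By (7), it starts within $\rho$ of $J_0$. By continuity and the choice of $\rho$, it stays within $\rho$ of $Y_\omega$. It ends within $\rho$ of $J_M$, since otherwise every instance is violated at the final level.

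For each $j$, some position is therefore within $\rho$ of both $Y_\omega\cap X_{<j}$ and $Y_\omega\cap X_{\ge j}$. The knob thus passes within $r$ of every good gate, and stays farther than $r$ from every bad gate. In particular, it determines $\omega$.

Suppose that one affine piece passed within $r$ of both $\omega_i$ and $\omega_j$, with $|i-j|\ge2$. These gates differ in both halves. The piece would pass within $r$ of their midpoint, and hence farther than $r>\rho$ from $X$, which is impossible. At least $M/2$ pieces are needed, and (5) gives (b).

*Step 6: counting scenarios.* Give $\omega$ the uniform prior, and let $n$ be the number of noise scenarios. Only these carry information about $\omega$. Given $n$, the stages are $M$ independent tests between coins with success probabilities $1/2\pm\tau$. The best probability of getting all of them right is $(1-e_n)^M$, where $e_n$ is the Bayes error of one test.

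For probability vectors $P,P'$, the Cauchy-Schwarz inequality gives $\sum\min(P,P')\ge\frac12\big(\sum\sqrt{PP'}\big)^2$. Hence
$$e_n\ge\tfrac14(1-4\tau^2)^n\ge\tfrac14e^{-8\tau^2n}.$$
By Markov's inequality, $n\le2N\varepsilon$ with probability at least $1/2$. By Step 5, a procedure as in (a) must therefore satisfy
$$\beta\ge\tfrac12\Big(1-\exp\big(-\tfrac M4e^{-N\varepsilon/q^2}\big)\Big).$$
For $\beta\le1/4$ we have $-\ln(1-2\beta)\le4\beta$. Together with (5), this yields
$$N\ge\frac{q^2}{\varepsilon}\ln\frac{M}{16\beta}\ge\frac{q^2}{\varepsilon}\Big(\frac m{16}\ln q+\ln\frac1\beta\Big).$$
Since $m\ge d/8$, and $q\ge\max\{1/(80\gamma),\gamma^{-1/2}\}$ for small $\gamma_0$, part (a) follows. ∎
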